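\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\p}{\partial}
\newcommand{\ep}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Positivity of variable-exponent subdiffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work studies when subdiffusion with the variable-exponent kernel $k(t)=t^{\alpha(t)-1}/\Gamma(\alpha(t))$ and Dirichlet conditions keeps nonnegative data nonnegative. For Lipschitz exponents with values in $(0,1]$, we prove that positivity in all boxes of one dimension $d\ge2$ is equivalent to subordination to the heat semigroup. The main theorem concerns the effective exponent $b=1+tk'/k$. If $b$ stays in a compact subset of $(0,1)$ and oscillates sufficiently little on a logarithmic time scale, then the maximum principle holds in every domain and for all times, and the propagator stays uniformly close to one of constant exponent $b(t)$. This covers kernels that are not completely positive, and it covers every Lipschitz exponent with $0<\alpha(0)<1$ for a short time. For such Lipschitz exponents, $\sup b<1$ alone gives positivity on a bounded time interval in all planar domains of small area. The threshold one is sharp for a family of slow crossovers. Finally, a Lipschitz exponent with values in $(0,1]$ and $\alpha(0)=1$ preserves positivity in all domains only if it is identically one.
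\end{abstract}

\section{Introduction}
\subsection{Model problem}
Variable exponents are introduced into subdiffusion to describe transport that passes from one diffusive regime to another. Li, Liu and Qiu \cite{LLQ} analyzed an optimal control problem for such a model, in which the state $u$ is a concentration and the control $c$ is added to a source $q$. This interpretation presupposes that injecting mass cannot produce a negative concentration, and that the exponent describes the regime at time $t$. We examine both points.

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $*$ denote convolution in time. We consider
\begin{equation}\label{model}
\begin{array}{c}
\p_tu-\p_t(k*\Delta u)=q+c\quad\text{in }\Omega\times(0,T],\qquad k(t):=\dfrac{t^{\alpha(t)-1}}{\Gamma(\alpha(t))};\\[0.1in]
u(\cdot,0)=u_0\quad\text{in }\Omega;\qquad u=0\quad\text{on }\p\Omega\times(0,T].
\end{array}
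\end{equation}
For $u_0=0$ this is the state equation of \cite{LLQ}. We say that \eqref{model} \emph{preserves positivity in $\Omega$ on $[0,T]$} if $u\ge0$ whenever $u_0\ge0$ and $q+c\ge0$.

Two objects govern the answer. One is the Sonine associate $\ell$ of $k$, defined by $k*\ell=1$. The other is the \emph{effective exponent}
\begin{equation}\label{b}
b(t):=1+\frac{tk'(t)}{k(t)}=\alpha(t)+t\alpha'(t)\big(\ln t-\psi(\alpha(t))\big),\qquad\psi:=\Gamma'/\Gamma.
\end{equation}
For a constant exponent $\alpha<1$ we have $\ell(t)=t^{-\alpha}/\Gamma(1-\alpha)$ and $b=\alpha$.

\subsection{Main contributions}
Well-posedness, regularity and approximation of variable-exponent models of convolution type are studied in \cite{Zheng,LLQ,QLLZ}. The initially Fickian case $\alpha(0)=1$ was proposed in \cite{ZLQ}. The convolution method of \cite{Zheng,LLQ} treats the equation as a perturbation of the one with exponent $\alpha(0)$. It yields norm estimates whose constants depend on $T$, and it does not determine the sign of the solution.

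The standard route to positivity is the theory of completely positive kernels \cite{CN,Pruss}, for which $\ell$ is nonnegative and nonincreasing. Monotonicity of the memory also underlies the comparison principles in \cite{VZ,LY}, and the corresponding Bernstein condition is assumed for variable-order Scarpi memory in \cite{YZ}. Nonincreasing log-convex kernels are completely positive, which settles some exponents whose second derivative is under control. However, \cite{LLQ} bounds only $\alpha'$, and complete positivity can fail even when that bound is arbitrarily small. A weaker sufficient condition is subordination, that is, a representation of the propagator as an average of the heat semigroup \cite{Sok,BB}. Equations without such a representation are discussed in \cite{CS}.

In this work we obtain the following results. In (i), (iii) and (iv), the exponent is Lipschitz on $[0,T]$ with values in $(0,1]$.
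\begin{enumerate}
\item[(i)] Subordination is \emph{necessary} for positivity in all boxes of any one dimension $d\ge2$ (Theorem \ref{thm:crit}). Positivity in a single domain forces $\ell\ge0$ (Theorem \ref{thm:nec}).
\item[(ii)] Suppose that $\delta\le b\le1-\delta$ and $|b(t)-b(t')|\le\ep(1+|\ln(t/t')|)$, with $\ep$ small in terms of $\delta$. Then the maximum principle holds in every domain with no restriction on $T$, and the propagator is within $O(\ep)$ of one of constant exponent $b(t)$ (Theorem \ref{thm:main}). The total change of the exponent need not be small, and $k$ need not be completely positive.
\item[(iii)] If $\alpha(0)<1$, then positivity holds in every domain for a short time. If also $\ell>0$, which is the case when $\sup b<1$, it holds on all of $[0,T]$ in every planar domain of small area, and in small dilates of Lipschitz domains in any dimension (Corollary \ref{cor} and Theorem \ref{thm:small}).
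\item[(iv)] If $b$ is bounded below by a positive constant and exceeds one by a fixed margin for long enough, then positivity is lost in every domain (Theorem \ref{thm:speed}). If $\alpha(0)=1$, then positivity in all domains forces $\alpha\equiv1$ (Theorem \ref{thm:fick}).
\end{enumerate}
The main difficulty in (ii) is to prove that the subordination density is positive when there is no underlying subordinator to supply its sign. We treat its bulk by a dyadic decomposition in a weighted Wiener algebra. We treat its tail by the saddle-point method \cite{Dan}, which is applied to subordinators under scaling conditions in \cite{GLT}.

We reformulate positivity in \S\ref{S:ref} and estimate the subordination density in \S\ref{S:aux}. The results for the state equation are proved in \S\ref{S:state}. The examples in \S\ref{S:ex} test the hypotheses, and the last section lists what remains open.

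\section{Reformulation of positivity}\label{S:ref}
\subsection{Notations and preliminaries}
Let $\beta_\gamma(t):=t^{\gamma-1}/\Gamma(\gamma)$ for $\gamma>0$, and let $\beta_0$ be the unit mass at $t=0$. We put $\alpha_0:=\alpha(0)$ and $K:=1*k$. A hat denotes the Laplace transform, and $E_\gamma(x):=\sum_{n\ge0}x^n/\Gamma(1+n\gamma)$. A domain is a bounded connected open set, and a box is a product of intervals. The Dirichlet operator $A=-\Delta$ on $L^2(\Omega)$ has orthonormal eigenpairs $(\lambda_j,\phi_j)$. Generic positive constants are denoted by $Q$.

Every kernel below satisfies $0<k\le Q\beta_\gamma$ on bounded intervals for some $\gamma>0$. Hence the equation $s+\lambda k*s=1$ has the unique solution
\begin{equation}\label{series}
s(t,\lambda)=\sum_{n\ge0}(-\lambda)^n(1*k^{*n})(t),
\end{equation}
which is continuous in $t$ and entire in $\lambda$. The solution of \eqref{model} is understood through its eigenfunction expansion,
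\[
u(t)=S(t)u_0+\int_0^tS(t-\tau)(q+c)(\tau)\,d\tau,\qquad S(t):=s(t,A).
\]
In all our settings $s$ will be bounded for $\lambda\ge0$, so that $S$ is strongly continuous. Positivity is then equivalent to $S(t)v\ge0$ for all $v\ge0$ and $t\le T$. It is also equivalent to positivity for $u_0=0$ alone, as one sees by concentrating the source near $t=0$.

We recall the following facts on the $M$-Wright function \cite{MMP}. Its strict positivity is that of the one-sided stable density \cite{Zol}.

\begin{lemma}\label{lem:M}
For $0<\gamma<1$, the entire function $M_\gamma(r):=\sum_{n\ge0}\frac{(-r)^n}{n!\,\Gamma(1-\gamma-n\gamma)}$ is jointly continuous in $(\gamma,r)$ and strictly positive for $r\ge0$. Moreover,
\[
\int_0^\infty e^{-zt}t^{-\gamma}M_\gamma(rt^{-\gamma})\,dt=z^{\gamma-1}e^{-rz^\gamma},\qquad\int_0^\infty e^{-\lambda r}M_\gamma(r)\,dr=E_\gamma(-\lambda).
\]
For complex $w$, we have $M_\gamma(w)=\frac1{2\pi i}\int e^{z-wz^\gamma}z^{\gamma-1}dz$, where the contour consists of the rays $\arg z=\pm\phi$ with any $\phi\in(\pi/2,\pi)$.
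\end{lemma}

Several results use the assumption
\begin{equation}\label{A}\tag{A}
T<\infty,\qquad\alpha\text{ is Lipschitz on }[0,T],\qquad0<\alpha\le1.
\end{equation}
The next lemma follows from the convolution method of \cite{Zheng,LLQ}.

\begin{lemma}\label{lem:basic}
Suppose \eqref{A} holds. There is a function $\rho$ with $|\rho|\le Q\beta_{1/2}$ such that $\ell=\beta_{1-\alpha_0}*(\beta_0+\rho)$ is the unique finite measure on $[0,T]$ with $k*\ell=1$. In addition, $s$ is bounded on $[0,T]\times[0,\infty)$, and $\|s(\cdot,\lambda)\|_{L^1(0,T)}\to0$ as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
The quotient $h=k/\beta_{\alpha_0}$ satisfies $h(0)=1$ and $|h'|\le Q(1+|\ln t|)$. Put $g=\beta_{1-\alpha_0}*k$. Then $g=h$ if $\alpha_0=1$, and otherwise $g(t)=\int_0^1h(t\xi)\beta_{\alpha_0}(\xi)\beta_{1-\alpha_0}(1-\xi)d\xi$. In both cases
\[
g(0)=1,\qquad|g'|\le Q\beta_{1/2},\qquad k=\beta_{\alpha_0}*(\beta_0+g').
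\]
We take $\rho=\sum_{n\ge1}(-g')^{*n}$. If also $k*\tilde\ell=1$, then $1*\tilde\ell=\ell*k*\tilde\ell=1*\ell$, which gives uniqueness.

Let $e_\lambda(t)=E_{\alpha_0}(-\lambda t^{\alpha_0})$. This function decreases from one, stays positive, and $-e_\lambda'$ is the resolvent kernel of $\lambda\beta_{\alpha_0}$. Thus $s=e_\lambda+e_\lambda'*g'*s$ with $\|e_\lambda'\|_{L^1}\le1$. Choose $\sigma$ with $\|e^{-\sigma t}g'\|_{L^1}\le1/2$. Young's inequality gives $\|e^{-\sigma t}s\|_{L^p}\le2\|e_\lambda\|_{L^p}$ for $p=1,\infty$, and both claims on $s$ follow.
\end{proof}

\subsection{Equivalent reformulation}
By Schoenberg's theorem \cite{Sch}, a function of $|\xi|^2$ is positive definite in all dimensions exactly when it is completely monotone. With absorbing walls, two dimensions suffice.

\begin{theorem}\label{thm:crit}
Suppose \eqref{A} holds and fix $d\ge2$. The following are equivalent.
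\begin{enumerate}
\item[(a)] Model \eqref{model} preserves positivity on $[0,T]$ in every box of $\mathbb R^d$.
\item[(b)] It preserves positivity on $[0,T]$ in every domain of every dimension.
\item[(c)] $(-1)^n\p_\lambda^ns(t,\lambda)\ge0$ for all $n\ge0$, $\lambda>0$ and $t\le T$.
\item[(d)] For each $t\le T$ there is a probability measure $\nu_t$ on $[0,\infty)$ with $s(t,\lambda)=\int e^{-\lambda r}d\nu_t(r)$, and hence $S(t)=\int e^{r\Delta}d\nu_t(r)$ in every domain.
\end{enumerate}
\end{theorem}
\begin{proof}
Bernstein's theorem and $s(t,0)=1$ show that (c) implies (d). Clearly (d) implies (b), and (b) implies (a).

Assume (a), and fix $t$ and $\lambda>0$. Choose a cube $\omega\subset\mathbb R^{d-1}$ with first Dirichlet eigenvalue $\lambda$ and eigenfunction $\phi>0$. Let $A_l$ be the Dirichlet operator on $(-l,l)$. In the box $(-l,l)\times\omega$ we have $S(t)(v\otimes\phi)=(s(t,\lambda+A_l)v)\otimes\phi$. Thus $(s(t,\lambda+A_l)v,w)\ge0$ for nonnegative $v,w\in C_c^\infty(\mathbb R)$ and large $l$.

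The expansion of this inner product in sines and cosines is a Riemann sum. The function $m(\xi):=s(t,\lambda+\xi^2)$ is bounded and continuous, so letting $l\to\infty$ gives
\[
\int_{\mathbb R}m(\xi)\,\mathcal Fv(\xi)\,\overline{\mathcal Fw(\xi)}\,d\xi\ge0,
\]
where $\mathcal F$ is the Fourier transform. Hence $m$ is the Fourier transform of a finite nonnegative measure $G$. Since $m$ is smooth, the even moments of $G$ are finite, and
\[
0\le\int x^{2n}dG(x)=(-1)^nm^{(2n)}(0)=\frac{(2n)!}{n!}(-1)^n\p_\lambda^ns(t,\lambda).
\]
This proves (c).
\end{proof}

\subsection{Necessary condition in a single domain}
\begin{theorem}\label{thm:nec}
Suppose \eqref{A} holds and \eqref{model} preserves positivity on $[0,T]$ in one domain of any dimension. Then $\ell\ge0$, and
\begin{equation}\label{renewal}
K(t)\le(1+t/\tau)K(\tau)\qquad\text{for }t,\tau>0,\quad t+\tau\le T.
\end{equation}
If $\alpha_0=1$, then also $k\le1$ on $(0,T]$.
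\end{theorem}
\begin{proof}
We first find $v_n\ge0$ with $\|A^{-1/2}v_n\|=1$ and $(v_n,\phi_j)\to0$ for each $j$. They are the normalizations of the following functions $\varphi_n$. For $d\ge2$, let $\varphi_n$ be a nonnegative approximate identity at an interior point. Then $(\varphi_n,\phi_j)$ is bounded in $n$, while $\|A^{-1/2}\varphi_n\|\to\infty$ because a point mass is not in $H^{-1}$. For $\Omega=(0,l)$, let $\varphi_n=n1_{(1/n,2/n)}$. Then $(\varphi_n,\phi_j)=O(1/n)$, while the explicit Green function gives $\|A^{-1/2}\varphi_n\|^2\ge1/(2n)$ for large $n$.

Put $L(t)=\ell([0,t])$. Convolving $\lambda k*s=1-s$ with $\ell$ gives $\lambda(1*s)=L-\ell*s$. Therefore
\[
\int_0^t(S(\tau)v_n,v_n)\,d\tau=L(t)-\sum_j\frac{(v_n,\phi_j)^2}{\lambda_j}\,\big(\ell*s(\cdot,\lambda_j)\big)(t).
\]
The weights sum to one, and each tends to zero as $n\to\infty$. By Lemma \ref{lem:basic}, the sum tends to zero in $L^1(0,T)$. The left-hand side is nonnegative and nondecreasing in $t$. Hence so is $L$, that is, $\ell\ge0$.

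We now argue as for renewal functions \cite[Chapter III]{Ber}. Since $(K*\ell)(t)=t$ and $K$ increases, we have $\tau\le K(\tau)L(\tau)$ and $K(t)L(\tau)\le t+\tau$. These inequalities give \eqref{renewal}. If $\alpha_0=1$, then $\ell=\beta_0+\rho$ with $\rho\ge0$, and so $k=1-k*\rho\le1$.
\end{proof}

\section{Analysis of auxiliary density}\label{S:aux}
In this section $k$ is any positive, locally Lipschitz function on $(0,\infty)$. We write $k\in\mathcal K(\delta,\ep)$ if a fixed representative of $b=1+tk'/k$ satisfies
\begin{equation}\label{class}
\delta\le b(t)\le1-\delta,\qquad|b(t)-b(t')|\le\ep\big(1+|\ln(t/t')|\big)\qquad\text{for all }t,t'.
\end{equation}
All constants in this section depend only on $\delta\in(0,1/2)$, and $\ep$ is assumed small in terms of $\delta$.

\subsection{Scaling estimates}
For $\theta>0$ define
\begin{equation}\label{D}
D(\theta):=\Gamma(b(\theta))\,\theta k(\theta),\qquad k_\theta(\tau):=\theta k(\theta\tau)/D(\theta).
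\end{equation}
We call $k$ \emph{normalized} if $D(1)=1$. Each $k_\theta$ is a normalized element of $\mathcal K(\delta,\ep)$ with effective exponent $b(\theta\tau)$. Since $(\ln(tk))'=b/t$, we have
\begin{equation}\label{scale}
\hat k(z)=D(\theta)\hat k_\theta(\theta z),\qquad Q^{-1}\Big(\frac{\theta'}\theta\Big)^{\delta}\le\frac{D(\theta')}{D(\theta)}\le Q\Big(\frac{\theta'}\theta\Big)^{1-\delta}\quad\text{for }\theta'\ge\theta.
\end{equation}
For a locally Lipschitz function $h$ on $(0,\infty)$, set
\[
[h]:=\operatorname*{ess\,sup}_{\tau>0}\frac{|h(\tau)|+\tau|h'(\tau)|}{\max\{\tau^{\delta/2-1},\tau^{-\delta/2}\}}.
\]
Let $\omega$ be a smooth cutoff that equals one on $[0,1]$ and vanishes beyond $2$. With $h_1=\omega h$ and $h_2=((1-\omega)h)'$, we have for $\re\zeta>0$
\begin{equation}\label{split}
\hat h(\zeta)=\hat h_1(\zeta)+\zeta^{-1}\hat h_2(\zeta),\qquad\|h_1\|_{L^1}\le Q[h],\qquad|h_2(\tau)|\le Q[h]\,\tau^{-1-\delta/2}1_{\{\tau\ge1\}}.
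\end{equation}

\begin{lemma}\label{lem:scale}
Let $k\in\mathcal K(\delta,\ep)$, $\theta>0$ and $\gamma=b(\theta)$. Then
\begin{equation}\label{close}
[k_\theta-\beta_\gamma]\le Q\ep,\qquad|\hat k_\theta(\zeta)-\zeta^{-\gamma}|\le Q\ep(1+|\zeta|^{-1})\quad\text{for }\re\zeta>0.
\end{equation}
The function $\mu:=1/\hat k$ is holomorphic for $\re z>0$. If $k$ is normalized, then
\begin{equation}\label{sector}
Q^{-1}|z|^\delta\le\re\mu(z)\le|\mu(z)|\le Q|z|^{1-\delta}\qquad\text{for }\re z>0,\quad|z|\ge1.
\end{equation}
\end{lemma}
\begin{proof}
Both $k_\theta$ and $\beta_\gamma$ are at most $\max\{\tau^{\delta-1},\tau^{-\delta}\}$, and
\[
\Big|\ln\frac{k_\theta(\tau)}{\beta_\gamma(\tau)}\Big|=\Big|\int_1^\tau(b(\theta\xi)-\gamma)\frac{d\xi}\xi\Big|\le\ep(1+|\ln\tau|)^2.
\]
Moreover, $\tau(k_\theta-\beta_\gamma)'=(b(\theta\tau)-1)(k_\theta-\beta_\gamma)+(b(\theta\tau)-\gamma)\beta_\gamma$. These facts prove the first estimate in \eqref{close}, and \eqref{split} gives the second.

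Taking $\theta=1/|z|$, we obtain $\hat k(z)=D(\theta)(e^{-i\gamma\arg z}+O(\ep))$. Since $|\gamma\arg z|\le(1-\delta)\pi/2$, the transform does not vanish, and both $\re\mu(z)$ and $|\mu(z)|$ are comparable to $1/D(1/|z|)$. Now \eqref{scale} yields \eqref{sector}.
\end{proof}

As in \cite{Sok,Pruss}, the candidate for the subordination density is
\begin{equation}\label{P}
P(r,t):=\frac1{2\pi i}\int_{\re z=x}e^{zt}\,\frac{\mu(z)}z\,e^{-r\mu(z)}dz,\qquad r>0.
\end{equation}
By \eqref{scale} and \eqref{sector}, the integral converges absolutely and does not depend on $x>0$. The function $P$ is real and continuous, and it vanishes for $t<0$. Fourier inversion shows that its Laplace transform in $t$ is $z^{-1}\mu e^{-r\mu}$. If $P_\theta$ is the function associated with $k_\theta$, then
\begin{equation}\label{Pscale}
D(\theta)P(r,t)=P_\theta\big(r/D(\theta),t/\theta\big).
\end{equation}

\subsection{Estimate of the bulk}
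The integral \eqref{P} loses absolute convergence as $r\to0$. The next estimate is nevertheless uniform in $r$.

\begin{lemma}\label{lem:bulk}
Let $k\in\mathcal K(\delta,\ep)$ be normalized and let $\gamma=b(1)$. Then
\[
|P(r,1)-M_\gamma(r)|\le Q\ep\,e^{-r/Q}\qquad\text{for all }r>0.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a homotopy.} The function $w=\ln(k/\beta_\gamma)$ satisfies
\begin{equation}\label{w}
|w(t)|+t|w'(t)|\le2\ep(1+|\ln t|)^2.
\end{equation}
For $0\le\sigma\le1$, the kernel $\beta_\gamma e^{\sigma w}$ has effective exponent $(1-\sigma)\gamma+\sigma b$, so it is a normalized element of $\mathcal K(\delta,\ep)$. For $\sigma=0$, its function $P(r,1)$ is $M_\gamma(r)$. It thus suffices to bound $\p_\sigma P(r,1)$. From now on $k,b,D,P$ refer to the kernel with parameter $\sigma$.

Put $F_r(\xi)=\xi^{-1}e^{-r/\xi}$. For fixed $r>0$, estimate \eqref{sector} allows differentiation under the integral:
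\begin{equation}\label{dP}
\p_\sigma P(r,1)=\frac e{2\pi}\int_{\mathbb R}e^{iy}z^{-1}F_r'(\hat k(z))\,\widehat{wk}(z)\,dy,\qquad z=1+iy.
\end{equation}
Choose a smooth partition $1=\chi_0(y)+\sum_{j\ge1}\chi(2^{-j}y)$, with $\chi_0$ supported in $[-2,2]$ and $\chi$ supported in $\{1/2\le|\eta|\le2\}$. Let $I_j$ be the corresponding parts of \eqref{dP}. Since $|\widehat{wk}(1+iy)|\le Q\ep$, estimate \eqref{sector} gives $|I_0|\le Q\ep e^{-r/Q}$.

For $j\ge1$, put $\theta=2^{-j}$, $\gamma_j=b(\theta)$, $R=r/D(\theta)$ and
\[
h=k_\theta-\beta_{\gamma_j},\qquad v(\tau)=w(\theta\tau)k_\theta(\tau).
\]
By \eqref{close} and \eqref{w}, we have $[h]\le Q\ep$ and $[v]\le Q\ep j^2$. The substitution $\zeta=\theta z=\theta+i\eta$ gives
\begin{equation}\label{Ij}
I_j=\frac e{2\pi D(\theta)}\int e^{i\eta/\theta}H(\eta)\,d\eta,\qquad H(\eta):=\frac{\chi(\eta)}\zeta\,F_R'\big(\zeta^{-\gamma_j}+\hat h(\zeta)\big)\,\hat v(\zeta).
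\end{equation}

\emph{Step 2: a Banach algebra.} Let $\mathcal W$ consist of the Fourier transforms $\mathcal Ff(\eta)=\int e^{-i\eta\tau}f(\tau)d\tau$ for which
\[
\|\mathcal Ff\|_{\mathcal W}:=\|f\|_{L^1(\mathbb R)}+\|\tau f\|_{L^\infty(\mathbb R)}<\infty.
\]
The identity $\tau(f_1*f_2)=(\tau f_1)*f_2+f_1*(\tau f_2)$ shows that $\mathcal W$ is a Banach algebra. Its norm dominates the supremum norm. For functions supported in $[-4,4]$, it is bounded by $Q$ times the $C^2$ norm.

Let $\chi_1$ be a smooth cutoff that is supported in $\{1/4\le|\eta|\le4\}$ and equals one on the support of $\chi$. Consider the splitting \eqref{split}. The functions $\chi_1\hat h_1(\zeta)$ and $\chi_1/\zeta$ have $C^2$ norms at most $Q[h]$ and $Q$, respectively. The function $\hat h_2(\zeta)=\mathcal F(e^{-\theta\tau}h_2)$ has $\mathcal W$ norm at most $Q[h]$. The same applies to $v$, and so
\begin{equation}\label{Wnorm}
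\|\chi_1\hat h(\zeta)\|_{\mathcal W}\le Q\ep,\qquad\|\chi_1\hat v(\zeta)\|_{\mathcal W}\le Q\ep j^2.
\end{equation}

\emph{Step 3: summation.} There is $\xi_0=\xi_0(\delta)>0$ with the following property. For $\eta$ in the support of $\chi$ and complex $|\xi|\le\xi_0$, the point $\zeta^{-\gamma_j}+\xi$ lies in a fixed compact subset of the open right half-plane. On that set, the first three derivatives of $F_R$ are bounded by $Qe^{-R/Q}$ for all $R>0$. Cauchy's formula in $\xi$ therefore gives
\[
\frac{\chi(\eta)}\zeta F_R'(\zeta^{-\gamma_j}+\xi)=\sum_{n\ge0}a_n(\eta)\xi^n,\qquad\|a_n\|_{\mathcal W}\le Q\|a_n\|_{C^2}\le Q\xi_0^{-n}e^{-R/Q}.
\]
For small $\ep$, the first norm in \eqref{Wnorm} is at most $\xi_0/2$. We may then substitute $\xi=\chi_1\hat h(\zeta)$, and the series converges in $\mathcal W$. Hence $\|H\|_{\mathcal W}\le Q\ep j^2e^{-R/Q}$.

Since $H$ has compact support, its inverse Fourier transform is continuous, and its modulus at $1/\theta$ is at most $\theta\|H\|_{\mathcal W}$. By \eqref{scale}, we have $Q^{-1}\theta^{1-\delta}\le D(\theta)\le Q$. Thus \eqref{Ij} yields
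\[
|I_j|\le Q\ep\,j^22^{-j\delta}e^{-r/Q}.
\]
Summing over $j$ and integrating over $\sigma$ proves the lemma.
\end{proof}

\subsection{Estimate of the tail}
Lemma \ref{lem:bulk} does not determine the sign of $P$ for large $r$, because $M_\gamma$ decays faster than the error bound. In that range we rescale at the saddle point.

\begin{lemma}\label{lem:tail}
There is $R_0=R_0(\delta)$ such that $P(r,t)>0$ for all $k\in\mathcal K(\delta,\ep)$, $t>0$ and $r\ge R_0D(t)$.
\end{lemma}
\begin{proof}
For $\theta>0$, put $m=1/\hat k_\theta$ and $\gamma=b(\theta)$. By \eqref{close} and Cauchy's estimates, the real numbers $m(1)$, $m'(1)$ and $m''(1)$ satisfy
\begin{equation}\label{m}
m(1)=1+O(\ep),\qquad m'(1)=\gamma+O(\ep),\qquad m''(1)=-\gamma(1-\gamma)+O(\ep).
\end{equation}
Also, $m$ and its first three derivatives are bounded by $Q$ for $|\zeta-1|\le1/4$.

The quantity $\mu'(1/\theta)=\theta m'(1)/D(\theta)$ is thus comparable to $1/k(\theta)$. It is continuous in $\theta$ and takes every positive value. We fix $\theta$ with $r\mu'(1/\theta)=t$ and put $n=r/D(\theta)$, so that $t/\theta=nm'(1)$. By \eqref{Pscale},
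\begin{equation}\label{saddle}
D(\theta)P(r,t)=\frac{e^{n(m'(1)-m(1))}}{2\pi}\int_{\mathbb R}\frac{m(1+iy)}{1+iy}e^{-n\varphi(y)}dy,
\end{equation}
where $\varphi(y):=m(1+iy)-m(1)-im'(1)y$.

We claim that
\begin{equation}\label{ridge}
\re\varphi(y)\ge Q^{-1}\min\{y^2,|y|^\delta\}\qquad\text{for }y\in\mathbb R.
\end{equation}
Near zero we have $\varphi(y)=\frac12|m''(1)|y^2+O(|y|^3)$, which proves \eqref{ridge} for $|y|\le y_0(\delta)$. Estimate \eqref{sector} proves it for $|y|\ge y_1(\delta)$. In the remaining range, \eqref{close} gives $\re\varphi(y)=\re(1+iy)^\gamma-1+O(\ep)$, and
\[
\re(1+iy)^\gamma-1=\frac\gamma{\Gamma(1-\gamma)}\int_0^\infty e^{-\tau}(1-\cos y\tau)\,\tau^{-1-\gamma}d\tau.
\]
This expression has a positive minimum over $y_0\le|y|\le y_1$ and $\delta\le\gamma\le1-\delta$. Hence \eqref{ridge} holds for small $\ep$.

Let $n$ be large. For $|y|\le n^{-2/5}$, the integrand in \eqref{saddle} equals $m(1)e^{-n|m''(1)|y^2/2}(1+O(n^{-1/5}))$. By \eqref{sector} and \eqref{ridge}, the rest of the integral is $O(e^{-n^{1/5}/Q})$. The integral is therefore
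\[
m(1)\sqrt{\frac{2\pi}{n|m''(1)|}}\,\big(1+O(n^{-1/5})\big),
\]
and $P(r,t)>0$ once $n\ge n_0(\delta)$.

Finally, $t/\theta$ is comparable to $n$. Thus \eqref{scale} gives
\[
r/D(t)=nD(\theta)/D(t)\le Q\max\{n^\delta,n^{1-\delta}\}.
\]
If $R_0$ is large enough, $r\ge R_0D(t)$ forces $n\ge n_0$.
\end{proof}

\section{Analysis of state equation}\label{S:state}
\subsection{Maximum principle in all domains}
In this subsection $I$ is either $(0,T]$ or $(0,\infty)$, and $\alpha:I\to(0,1]$ is locally Lipschitz.

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1/2)$ there are $\ep_0,Q>0$, depending only on $\delta$, with the following property. Suppose a representative of the effective exponent \eqref{b} satisfies \eqref{class} on $I$ with $\ep\le\ep_0$. Then for each $t\in I$ there is a strictly positive probability density $P(\cdot,t)$ such that, in every domain,
\begin{equation}\label{subord}
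S(t)=\int_0^\infty P(r,t)\,e^{r\Delta}dr.
\end{equation}
In particular, $S(t)$ is a contraction on $L^p(\Omega)$ for $1\le p\le\infty$, and $S(t)u_0>0$ in $\Omega$ if $u_0\ge0$ and $u_0\ne0$. Furthermore, with $D$ defined in \eqref{D},
\begin{equation}\label{frozen}
\big\|S(t)-E_{b(t)}(D(t)\Delta)\big\|_{L^p\to L^p}\le Q\ep,\qquad\Big|\frac{s(t,\lambda)}{E_{b(t)}(-\lambda D(t))}-1\Big|\le Q\ep
\end{equation}
for all $t\in I$, $1\le p\le\infty$ and $\lambda\ge0$.
\end{theorem}
\begin{proof}
If $I=(0,T]$, we extend $k$ by setting $b(t)=b(T)$ for $t>T$. This preserves \eqref{class} and does not change $s$ on $I$. So we may assume $k\in\mathcal K(\delta,\ep)$ and define $P$ by \eqref{P}. Lemma \ref{lem:bulk} and \eqref{Pscale} with $\theta=t$ give
\begin{equation}\label{bulk}
\big|D(t)P(D(t)r,t)-M_{b(t)}(r)\big|\le Q\ep e^{-r/Q}.
\end{equation}
By Lemma \ref{lem:M}, $M_\gamma(r)$ has a positive minimum over $\delta\le\gamma\le1-\delta$ and $0\le r\le R_0$. Since $R_0$ depends only on $\delta$, a further reduction of $\ep_0$ makes $P(r,t)$ positive for $r\le R_0D(t)$. Lemma \ref{lem:tail} covers all larger $r$.

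We also have $D(t)P(D(t)r,t)\le Qe^{-r/Q}$. For $r\le1$ this follows from \eqref{bulk}, and for $r\ge1$ it follows from \eqref{P}, \eqref{Pscale} and \eqref{sector}. Hence, for $\lambda\ge0$, the integral $\int_0^\infty e^{-\lambda r}P(r,t)dr$ is bounded and continuous in $t>0$. By Tonelli's theorem, its Laplace transform at $z>0$ is
\[
\frac{\mu(z)}{z(\lambda+\mu(z))}=\frac1{z(1+\lambda\hat k(z))}.
\]
The integral therefore equals $s(t,\lambda)$. The case $\lambda=0$ shows that $P(\cdot,t)$ has mass one, and the spectral theorem gives \eqref{subord}. The heat semigroup is contractive on every $L^p(\Omega)$ and has a strictly positive kernel, so $S(t)$ inherits both properties.

By Lemma \ref{lem:M}, $E_\gamma(D\Delta)=\int_0^\infty M_\gamma(r)e^{Dr\Delta}dr$. Integrating \eqref{bulk} gives the first estimate in \eqref{frozen}. It also gives
\[
|s(t,\lambda)-E_{b(t)}(-\lambda D(t))|\le Q\ep/(1+\lambda D(t)).
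\]
Since $E_\gamma(-x)\ge\int_0^1e^{-xr}M_\gamma(r)dr\ge Q^{-1}/(1+x)$, the second estimate follows.
\end{proof}

The exponent that is observed at time $t$ is thus $b(t)$. The next corollary gives a condition under which it may be replaced by $\alpha(t)$.

\begin{corollary}\label{cor}
\emph{(i)} Suppose $\delta\le\alpha\le1-\delta$ and $t(1+|\ln t|)|\alpha'(t)|\le\eta$ almost everywhere on $I$, with $\eta$ small in terms of $\delta$. Then \eqref{subord} holds with a strictly positive probability density, and
\[
\sup_{t\in I}\big\|S(t)-E_{\alpha(t)}(t^{\alpha(t)}\Delta)\big\|_{L^p\to L^p}\le Q(\delta)\eta,\qquad1\le p\le\infty.
\]
\emph{(ii)} Suppose \eqref{A} holds and $\alpha_0<1$. Then there is $T_*>0$ such that \eqref{model} preserves positivity on $[0,T_*]$ in every domain.
\end{corollary}
\begin{proof}
In (i), we have $|b-\alpha|\le Q\eta$ by \eqref{b}, and $|\alpha(t)-\alpha(t')|\le\eta|\ln(t/t')|$. Thus \eqref{class} holds with $\delta/2$ and $\ep=Q\eta$. For a given $t$ we may choose the representative with $b(t)=\alpha(t)$, and then $D(t)=t^{\alpha(t)}$. Part (ii) follows from (i), because $t(1+|\ln t|)\to0$ as $t\to0$.
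\end{proof}

\begin{remark}
Since $\int^\infty dt/(t\ln t)$ diverges, the exponents in (i) can pass between any two values in $(0,1)$. The adjoint state of the control problem in \cite{LLQ} is $\int_t^TS(\tau-t)(u-u_d)(\tau)d\tau$, where $u_d$ is the target. Under Theorem \ref{thm:main}, the solution maps of the state and adjoint equations therefore both preserve order. Both send $L^1(0,T;L^p)$ to $L^\infty(0,T;L^p)$ with norm at most one, for every horizon $T$.
\end{remark}

\subsection{Positivity in small domains}
We now remove the oscillation condition and prove a near converse of Theorem \ref{thm:nec}. Let $G$ be the Green function of $\Omega$, and set
\[
\Lambda(\Omega):=\sup_{x\ne y}\frac1{G(x,y)}\int_\Omega G(x,\xi)G(\xi,y)\,d\xi.
\]
This is the maximal mean lifetime of conditioned Brownian motion. It is used to prove positivity for elliptic systems in \cite{Swe}. It satisfies $\Lambda(h\Omega)=h^2\Lambda(\Omega)$. In the plane, $\Lambda(\Omega)\le Q|\Omega|$ with an absolute constant \cite{CM}. For $d\ge3$ it is finite on Lipschitz domains \cite{CFZ}, and on an interval it is finite by direct computation.

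\begin{theorem}\label{thm:small}
Suppose \eqref{A} holds, $\alpha_0<1$ and $\ell>0$ on $(0,T]$. Then there is $\Lambda_0>0$, depending on $\alpha$ and $T$, such that \eqref{model} preserves positivity on $[0,T]$ in every domain with $\Lambda(\Omega)\le\Lambda_0$. The hypothesis $\ell>0$ holds whenever $\operatorname{ess\,sup}_{(0,T)}b<1$.
\end{theorem}
\begin{proof}
Write $\gamma=\alpha_0$ and $\nu=(1-\gamma)^2$. Constants may depend on $\alpha$ and $T$. In the contour integral of Lemma \ref{lem:M}, choose $\phi<\pi/(2\gamma)$. Then $\re(wz^\gamma)\ge0$ on the contour for $|\arg w|\le\pi/2-\gamma\phi$. In this sector we obtain
\[
|M_\gamma(w)-M_\gamma(0)|\le Q\min\{1,|w|\}\le Q|w|^{1-\gamma}.
\]
Put $P_n(r,t)=\frac{r^n}{n!}\p_r^n[t^{-\gamma}M_\gamma(rt^{-\gamma})]$. Cauchy's estimates in the sector give
\[
|P_0-\beta_{1-\gamma}|\le Qr^{1-\gamma}\beta_\nu(t),\qquad|P_n|\le Q^nr^{1-\gamma}\beta_\nu(t)\quad\text{for }n\ge1.
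\]
Extend $\rho$ from Lemma \ref{lem:basic} by zero, define $\ell=\beta_{1-\gamma}*(\beta_0+\rho)$ on $(0,\infty)$, and set
\[
P(r,\cdot):=(\beta_0+\rho)*\sum_{n\ge0}\rho^{*n}*P_n(r,\cdot).
\]
Since $|\rho|\le Q\beta_{1/2}$, the series converges, and
\begin{equation}\label{inner}
|P(r,t)-\ell(t)|\le Qr^{1-\gamma}\sum_{n\ge0}Q^n\beta_{\nu+n/2}(t)\le Qr^{1-\gamma}\beta_\nu(t)e^{Qt}.
\end{equation}

For large real $z$, we have $\hat P_n=z^{\gamma-1}e^{-rz^\gamma}(-rz^\gamma)^n/n!$, and hence $\hat P=\hat\ell e^{-rz\hat\ell}$. For $\lambda>0$, the function $\tilde s=\int_0^\infty e^{-\lambda r}P\,dr$ thus has Laplace transform $\hat\ell/(\lambda+z\hat\ell)$. This means that $\lambda(1*\tilde s)+\ell*\tilde s=1*\ell$. Convolution with $k$ shows that $\tilde s=s(\cdot,\lambda)$ almost everywhere on $(0,T)$. So \eqref{subord} holds for almost every $t$, now with a possibly signed $P$.

Let $v,w\ge0$. The function $f(r)=(e^{r\Delta}v,w)$ is nonnegative, and
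\[
\int_0^\infty f\,dr=(A^{-1}v,w),\qquad\int_0^\infty rf\,dr=(A^{-2}v,w)\le\Lambda(\Omega)(A^{-1}v,w).
\]
By \eqref{inner} and H\"older's inequality,
\[
(S(t)v,w)\ge\big(\ell(t)-Q\beta_\nu(t)\Lambda(\Omega)^{1-\gamma}\big)(A^{-1}v,w).
\]
The formula for $\ell$ shows that it is continuous on $(0,T]$, so this inequality holds for every $t\in(0,T]$. Take $T_*$ from Corollary \ref{cor}(ii). On $[T_*,T]$ the right-hand side is nonnegative if $\Lambda(\Omega)$ is small. The corollary covers $[0,T_*]$.

For the last assertion, put $\eta=(1-\operatorname{ess\,sup}b)/T>0$. Then $e^{\eta t}k$ is nonincreasing on $(0,T]$. Every positive, nonincreasing, integrable kernel has a nonnegative measure as its Sonine associate \cite[\S5.5]{GLS}. Multiplying the associate of $e^{\eta t}k$ by $e^{-\eta t}$, we obtain a measure $m\ge0$ with $k*m=e^{-\eta t}$. Hence $k*(m+\eta\,1*m)=1$. By uniqueness, $\ell\ge\eta\,1*m$, and $1*m$ is positive and nondecreasing on $(0,T]$.
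\end{proof}

\subsection{Loss of positivity}
\begin{theorem}\label{thm:speed}
For each $\delta>0$ there is $R>1$ with the following property. Suppose \eqref{A} holds, $b\ge\delta$ on $(0,\tau)$, and $b\ge1+\delta$ on $(\tau,R\tau)$, where $(R+1)\tau\le T$. Then there is no domain in which \eqref{model} preserves positivity on $[0,T]$.
\end{theorem}
\begin{proof}
We have $k(t)\le k(\tau)(t/\tau)^{\delta-1}$ on $(0,\tau)$ and $k(t)\ge k(\tau)(t/\tau)^\delta$ on $(\tau,R\tau)$. Therefore
\[
\frac{K(R\tau)}{K(\tau)}\ge\frac{\delta(R^{1+\delta}-1)}{1+\delta}.
\]
For large $R$ this exceeds $1+R$, so \eqref{renewal} fails.
\end{proof}

We turn to the initially Fickian model of \cite{ZLQ}.

\begin{theorem}\label{thm:fick}
Suppose \eqref{A} holds and $\alpha_0=1$.
\begin{enumerate}
\item[(i)] If $\alpha$ is not identically one near $t=0$, then positivity fails in every domain and on every interval $[0,T']$ with $0<T'\le T$.
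\item[(ii)] If \eqref{model} preserves positivity on $[0,T]$ in every box of $\mathbb R^d$ for some $d\ge2$, then $\alpha\equiv1$ on $[0,T]$.
\end{enumerate}
\end{theorem}
\begin{proof}
The map $a\mapsto\beta_a(t)$ has logarithmic derivative $\ln t-\psi(a)$. For small $t$ it is thus strictly decreasing on $[1/2,1]$. Hence $k(t)>1$ at every small $t$ with $\alpha(t)<1$, and Theorem \ref{thm:nec} proves (i).

In (ii), let $[0,t_0]$ be the largest interval on which $\alpha=1$. By (i), $t_0>0$. Suppose $t_0<T$, and put $h=k-1$. For $t_0<t\le\min\{2t_0,T\}$, the convolution $h*h$ vanishes on $[0,t]$. By \eqref{series}, the probability measure $\nu_t$ of Theorem \ref{thm:crit} therefore has the moments
\[
\int r^nd\nu_t=n!\,(1*k^{*n})(t)=t^n+n^2\int_{t_0}^th(\tau)(t-\tau)^{n-1}d\tau,\qquad n\ge1.
\]
It follows that $\int(r/t)^nd\nu_t\to1$ as $n\to\infty$. Thus $\nu_t$ is supported in $[0,t]$ and gives mass one to $\{t\}$. The first moment now yields $K(t)=t$, so $k=1$ just to the right of $t_0$.

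If $\ln t_0<\psi(1)$, the map $a\mapsto\beta_a(t)$ is strictly monotone for $(a,t)$ near $(1,t_0)$. If $\ln t_0\ge\psi(1)$, it is strictly increasing on $(0,1]$ for all $t\ge t_0$. In both cases $k=1$ forces $\alpha=1$ just to the right of $t_0$. This contradicts the choice of $t_0$.
\end{proof}

\section{Examples}\label{S:ex}
\textbf{Example 1: Sharp speed limit for slow crossovers.} Let $a\in C^1(\mathbb R)$ take values in $(0,1)$ and be constant near each of $\pm\infty$. Assume that $B(\xi):=(\xi a(\xi))'$ is positive, and put $\alpha(t)=a(N^{-1}\ln t)$. By \eqref{b},
\[
b(t)=B(N^{-1}\ln t)+O(1/N)\qquad\text{uniformly in }t.
\]
Suppose $\max B<1$. Since $B$ is uniformly continuous, \eqref{class} holds with a fixed $\delta$ and with $\ep\to0$ as $N\to\infty$. For large $N$, Theorem \ref{thm:main} gives positivity for all times in every domain. The exponent observed through \eqref{frozen} tends to $B$, which in general differs from $a$.

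Suppose instead that $\max B>1$. For large $N$, Theorem \ref{thm:speed} shows that positivity is lost in finite time in every domain. The threshold $b=1$ is therefore sharp in this family. Note that $B\le1$ says exactly that $(1-\alpha(t))\ln t$ is nondecreasing.

\medskip
\noindent\textbf{Example 2: Positivity without complete positivity.} Fix $\gamma\in(1/2,1)$. Let $\alpha=\gamma$ on $[0,1]$, $\alpha=\gamma-\eta(t-1)$ on $[1,2]$, and $\alpha=\gamma-\eta$ afterwards. For small $\eta>0$, Corollary \ref{cor}(i) gives positivity for all times in every domain.

The function $h=k-\beta_\gamma$ vanishes on $(0,1]$, and $h'(1+)=\eta\psi(\gamma)/\Gamma(\gamma)<0$. Convolution with $k$ verifies that $\ell=\beta_{1-\gamma}-\beta_{2-2\gamma}*h'$ on $(0,2)$. Hence, as $\tau\to0+$,
\[
\ell(1+\tau)-\ell(1)=\frac{|h'(1+)|+o(1)}{\Gamma(3-2\gamma)}\,\tau^{2-2\gamma}+O(\tau)>0.
\]
A completely positive kernel has a Sonine associate that is nonincreasing for $t>0$ \cite{CN}. So $k$ is not completely positive, however small $\eta$ is.

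\medskip
\noindent\textbf{Example 3: Dependence on the domain.} Let $T=2$. For $0\le\delta<1/2$, define
\[
k^{(\delta)}(t)=\beta_{1-\delta}(t)\quad\text{on }(0,1],\qquad k^{(\delta)}(t)=\beta_{1-\delta}(1)\,t^{\delta-1}\quad\text{on }[1,2].
\]
For $t\ge1$, the map $a\mapsto\beta_a(t)$ sends $(0,1]$ onto $(0,1]$ with positive derivative. Each of these kernels thus comes from an exponent satisfying \eqref{A}. For $\delta>0$, the effective exponent takes only the values $1-\delta$ and $\delta$. By Theorem \ref{thm:small}, positivity holds in every planar domain of sufficiently small area.

For all small $\delta>0$, however, positivity fails in some rectangle. Otherwise Theorem \ref{thm:crit}(c) would hold along a sequence $\delta\to0$. The kernels converge pointwise and are bounded by $Q\beta_{1/2}$, so by \eqref{series} condition (c) would pass to $k^{(0)}=\min\{1,1/t\}$. This contradicts Theorem \ref{thm:fick}(ii). In particular, the oscillation condition in Theorem \ref{thm:main} cannot be omitted.

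\section{Concluding remarks}
Under \eqref{class} with small $\ep$, variable-exponent subdiffusion has the two properties that its use as a crossover model presupposes. Concentrations remain nonnegative, and the propagator follows a constant-exponent one at every time. The exponent it follows is $b(t)$, and an initially Fickian exponent satisfying \eqref{A} cannot leave the value one without losing positivity in some domain.

Several questions remain. The constant $\ep_0(\delta)$ has not been computed, and Theorem \ref{thm:main} does not cover crossovers with $b(t)\to1$ as $t\to\infty$. We have not decided whether positivity in all intervals implies subordination when $d=1$. Theorems \ref{thm:nec} and \ref{thm:small} also leave open the borderline case in which $\ell$ is nonnegative and has a zero.

\begin{thebibliography}{99}\small
\bibitem{BB} C. Bender and Y. A. Butko, Stochastic solutions of generalized time-fractional evolution equations, \emph{Fract. Calc. Appl. Anal.} 25 (2022), 488--519.
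\bibitem{Ber} J. Bertoin, \emph{L\'evy Processes}, Cambridge University Press, 1996.
\bibitem{CS} A. Chechkin and I. M. Sokolov, Relation between generalized diffusion equations and subordination schemes, \emph{Phys. Rev. E} 103 (2021), 032133.
\bibitem{CN} Ph. Cl\'ement and J. A. Nohel, Asymptotic behavior of solutions of nonlinear Volterra equations with completely positive kernels, \emph{SIAM J. Math. Anal.} 12 (1981), 514--535.
\bibitem{CFZ} M. Cranston, E. Fabes and Z. Zhao, Conditional gauge and potential theory for the Schr\"odinger operator, \emph{Trans. Amer. Math. Soc.} 307 (1988), 171--194.
\bibitem{CM} M. Cranston and T. R. McConnell, The lifetime of conditioned Brownian motion, \emph{Z. Wahrsch. Verw. Gebiete} 65 (1983), 1--11.
\bibitem{Dan} H. E. Daniels, Saddlepoint approximations in statistics, \emph{Ann. Math. Statist.} 25 (1954), 631--650.
\bibitem{GLS} G. Gripenberg, S.-O. Londen and O. Staffans, \emph{Volterra Integral and Functional Equations}, Cambridge University Press, 1990.
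\bibitem{GLT} T. Grzywny, \L. Le\.zaj and B. Trojan, Transition densities of subordinators of positive order, \emph{J. Inst. Math. Jussieu} 22 (2023).
\bibitem{LLQ} Y. Li, M. Liu and W. Qiu, Optimal control of variable-exponent subdiffusion, arXiv:2505.17678.
\bibitem{LY} Y. Luchko and M. Yamamoto, General time-fractional diffusion equation: some uniqueness and existence results for the initial-boundary-value problems, \emph{Fract. Calc. Appl. Anal.} 19 (2016), 676--695.
\bibitem{MMP} F. Mainardi, A. Mura and G. Pagnini, The $M$-Wright function in time-fractional diffusion processes: a tutorial survey, \emph{Int. J. Differ. Equ.} (2010), 104505.
\bibitem{Pruss} J. Pr\"uss, \emph{Evolutionary Integral Equations and Applications}, Birkh\"auser, 1993.
\bibitem{QLLZ} W. Qiu, K. Li, Y. Li and H. Zhang, The optimal error analysis of nonuniform L1 method for the variable-exponent subdiffusion model, arXiv:2601.06773.
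\bibitem{Sch} I. J. Schoenberg, Metric spaces and completely monotone functions, \emph{Ann. of Math.} 39 (1938), 811--841.
\bibitem{Sok} I. M. Sokolov, Solutions of a class of non-Markovian Fokker--Planck equations, \emph{Phys. Rev. E} 66 (2002), 041101.
\bibitem{Swe} G. Sweers, Positivity for a strongly coupled elliptic system by Green function estimates, \emph{J. Geom. Anal.} 4 (1994), 121--142.
\bibitem{VZ} V. Vergara and R. Zacher, Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods, \emph{SIAM J. Math. Anal.} 47 (2015), 210--239.
\bibitem{YZ} P. Yuan and P. A. Zegeling, Well-posedness and blow-up in a semilinear heat equation with variable-order Scarpi memory, arXiv:2609.16411.
\bibitem{Zheng} X. Zheng, Two methods addressing variable-exponent fractional initial and boundary value problems and Abel integral equation, arXiv:2404.09421.
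\bibitem{ZLQ} X. Zheng, Y. Li and W. Qiu, Local modification of subdiffusion by initial Fickian diffusion: multiscale modeling, analysis, and computation, \emph{Multiscale Model. Simul.} 22 (2024).
\bibitem{Zol} V. M. Zolotarev, \emph{One-Dimensional Stable Distributions}, American Mathematical Society, 1986.
\end{thebibliography}

\end{document}
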